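# On-line Nonlinear Approximation of Functions with Optimal Accuracy at Linear Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*— The kernel normalized LMS (KNLMS) algorithm has a cost linear in the model order, but converges more slowly than kernel recursive least squares, whose cost is quadratic. This paper shows that, for independent samples, this trade-off can be removed. We first prove that KNLMS has an $n^{-1/2}$ barrier on standard kernels. We then derive an error-feedback algorithm of the same complexity which, on any dictionary satisfying a sampling inequality, meets the error bound of unsparsified regularized least squares up to a factor 37. The coherence criterion provides such dictionaries for Matérn and Gaussian kernels. For an arbitrary kernel and input distribution, we build them with linear memory. At any fixed signal-to-noise ratio, the model order, the memory and the time per sample are then all linear in the effective dimension, up to logarithmic factors. A lower bound shows that this time per sample is necessary.**

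## I. Introduction

Kernel methods turn nonlinear filtering into a linear problem in a reproducing kernel Hilbert space (RKHS). On-line use requires restricting the model to a dictionary of $m$ kernel functions. The kernel recursive least-squares (KRLS) algorithm [1] selects and adapts such a model with $O(m^2)$ memory and operations per sample. Honeine, Richard and Bermudez [2], [3] reduced both to $O(m)$ with the coherence criterion and the KNLMS algorithm, and observed slower convergence. The question is whether linear complexity must be paid for in accuracy.

The accuracy to be matched is now well understood. It is governed by an effective dimension $N$, which counts the significant principal axes [4], [5]. Averaged kernel LMS (KLMS) attains it, but stores every sample [6]. Projecting its updates onto a dictionary improves the conditioning over KNLMS [7], but involves the inverse Gram matrix. The on-line algorithms of [8] are at least quadratic in $N$. For general kernels, the best guarantee known to us is that of [9], which makes several passes over stored data and needs about $N$ operations per sample and $N^2$ memory. Linear memory has been obtained when explicit features are supplied, either random ones, in general many more than $N$ [10], or a known basis [11]. Delayed projections [12] also give linear memory, to our knowledge without a statistical guarantee.

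This paper attains the same accuracy in one pass, with about $N$ operations per sample and about $N$ memory. The result holds for every unit-norm kernel and every input distribution, and uses only kernel evaluations. The main statements are Propositions 7 and 8. They rest on a filter with a two-line recursion, which keeps the part of the gradient that the model has not yet absorbed and feeds it back one atom at a time.

Section II defines the benchmark and shows that KNLMS misses it. Section III introduces the property required of a dictionary and verifies it for the coherence criterion. Section IV builds dictionaries for arbitrary kernels. Section V presents the algorithm, its analysis and the lower bound.

## II. Accuracy of nonlinear filtering in RKHS

### A. Model and benchmark

Let $\kappa$ be a measurable kernel on $\mathcal U$ with $\kappa(u,u)=1$ and separable RKHS $\mathcal H$, and write $\kappa_u=\kappa(\cdot,u)$. The samples $(u_t,d_t)$ are independent and identically distributed, with $u_t\sim P$ and

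$$d_t=\psi^*(u_t)+\epsilon_t,\qquad E[\epsilon_t\,|\,u_t]=0,\qquad E[\epsilon_t^2\,|\,u_t]\le\sigma^2 .$$

The function $\psi^*\in L^2(P)$ need not belong to $\mathcal H$. Errors are measured in the norm $\|\cdot\|_P$ of $L^2(P)$. An operation is an exact arithmetic operation, a square root, a comparison, a random draw or a kernel evaluation.

The covariance operator $R=E[\kappa_u\otimes\kappa_u]$ satisfies $\|\psi\|_P^2=\langle\psi,R\psi\rangle_{\mathcal H}$. Its unit eigenvectors $\Psi_k$ are the principal axes, and its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ sum to one. The effective dimension is

$$N(\lambda)=\operatorname{tr}R(R+\lambda)^{-1}=\sum_k\frac{\lambda_k}{\lambda_k+\lambda},$$

and it lies in $[1/2,1/\lambda]$ for $0<\lambda\le1$. If $S$ is positive and $\Pi$ is the orthogonal projector onto a subspace of codimension $k$, the eigenvalues of $S$ after the $k$-th sum to at most $\operatorname{tr}\Pi S$. Hence

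$$\operatorname{tr}S(S+\lambda)^{-1}\le k+\lambda^{-1}\operatorname{tr}\Pi S. \tag{1}$$

Our benchmark is

$$\mathcal E_n(\lambda)=\inf_{\phi\in\mathcal H}\Big\{\|\phi-\psi^*\|_P^2+\lambda\|\phi\|_{\mathcal H}^2\Big\}+\frac{\sigma^2N(\lambda)}{n}. \tag{2}$$

For $\lambda\ge1/n$, this is, up to a constant, the standard error bound of regularized least squares on $n$ samples, that is, of KRLS without sparsification [5]. With the best $\lambda$, it gives the minimax rate on the unit ball of $\mathcal H$ under polynomial eigenvalue decay [4].

We shall follow two examples. In both, $\mathcal U=[0,1]^p$ and $P$ has a density bounded above and away from zero.

- The *Matérn* kernel has a Fourier transform of order $(1+\|\xi\|^2)^{-s}$, with $s>p/2$. Then $\mathcal H$ is the Sobolev space $H^s$, $N(\lambda)=O(\lambda^{-p/2s})$, and the minimax rate is $n^{-2s/(2s+p)}$.
- The *Gaussian* kernel is $\exp(-\|u-v\|^2/\beta_0)$, with $\beta_0$ fixed.

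### B. The limit of the KNLMS algorithm

Given atoms $a_1,\dots,a_m\in\mathcal U$, the model is $\psi_t=\sum_j\alpha_{t,j}\kappa_{a_j}$. Let $\boldsymbol h_t$ be the vector with entries $\kappa(u_t,a_j)$, and let $e_t=d_t-\boldsymbol h_t^\top\boldsymbol\alpha_{t-1}$. The KNLMS recursion of [2] is

$$\boldsymbol\alpha_t=\boldsymbol\alpha_{t-1}+\rho_t\,e_t\,\boldsymbol h_t/\|\boldsymbol h_t\|^2,\qquad\boldsymbol\alpha_0=\boldsymbol 0 .$$

Descending in the coefficients roughly squares the eigenvalue spread [7]. The following proposition turns this into a bound valid for every dictionary.

*Proposition 1:* Assume $\kappa\ge\kappa_0>0$. Run KNLMS on any dictionary with step-sizes $\rho_t\in[0,1]$, and let $\hat\psi$ be any convex combination of $\psi_0,\dots,\psi_n$. These choices may depend on the inputs, but not on the responses. If $\psi^*\in\mathcal H$ satisfies

$$2\sqrt n\,\sup_{\mathcal U}|R\psi^*|\le\kappa_0\|\psi^*\|_P, \tag{3}$$

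then $E\|\hat\psi-\psi^*\|_P^2\ge\|\psi^*\|_P^2/4$.

*Proof:* Given the inputs, $\hat\psi$ is linear in the responses. By Jensen's inequality, we may assume that there is no noise. An update replaces the component of $\boldsymbol\alpha$ along $\boldsymbol h_t$ by a convex combination of itself and $d_t/\|\boldsymbol h_t\|$. It therefore increases $\|\boldsymbol\alpha\|^2$ by at most $d_t^2/(m\kappa_0^2)$. The coefficients of $\hat\psi$ thus satisfy $E[m\|\hat{\boldsymbol\alpha}\|^2]\le n\|\psi^*\|_P^2/\kappa_0^2$. Since

$$\langle\hat\psi,\psi^*\rangle_P=\sum_j\hat\alpha_j\,(R\psi^*)(a_j)\le\sqrt m\,\|\hat{\boldsymbol\alpha}\|\sup|R\psi^*|,$$

condition (3) gives $E\langle\psi^*-\hat\psi,\psi^*\rangle_P\ge\|\psi^*\|_P^2/2$. The Cauchy-Schwarz inequality concludes. ■

Take $P$ uniform. For the Matérn kernel, let $\psi^*(u)=c\,\omega^{-s}\chi(u)\cos(\omega u^{(1)})$, where $\chi$ is a smooth bump supported inside the cube, $u^{(1)}$ is the first coordinate, and $c$ is a small constant. The Fourier transform of $\psi^*$ consists of two translates of the rapidly decreasing $\hat\chi$. It follows that $\|\psi^*\|_{\mathcal H}\le1$, $\|\psi^*\|_P\asymp\omega^{-s}$ and $\sup|R\psi^*|=O(\omega^{-3s})$. Condition (3) holds when $\omega^{2s}$ is a large multiple of $\sqrt n$. The worst-case error of KNLMS on the unit ball is therefore at least of order $n^{-1/2}$. This exceeds the minimax rate for every $s$.

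For the Gaussian kernel, $\mathcal H$ embeds in every $H^s$. The Gagliardo-Nirenberg inequality then gives $\sup|\Psi_k|\le\lambda_k^{1/2-o(1)}$. Taking $\psi^*=\Psi_k$ and the largest $n$ allowed by (3), the worst-case error is at least $n^{-1/2-o(1)}$ for infinitely many $n$.

## III. Sampling inequality for dictionary analysis

### A. Sampling dictionaries

Give the atoms weights $w_j\ge0$ with sum one, and let $\theta\ge1$. We say that the dictionary is *$(\theta,\lambda)$-sampling* if

$$\|\psi\|_P^2\le\theta\sum_{j=1}^m w_j\,\psi(a_j)^2+\lambda\|\psi\|_{\mathcal H}^2\qquad\text{for all }\psi\in\mathcal H. \tag{4}$$

Inequalities of this form are classical in scattered data approximation [13].

Property (4) contains the connection to kernel principal component analysis (kernel-PCA) sought in [2]. Let $\phi$ be the residual of $\Psi_k$ after projection onto the span of the dictionary. It vanishes at the atoms, so $\lambda\|\phi\|_{\mathcal H}^2\ge\|\phi\|_P^2\ge\lambda_k\|\phi\|_{\mathcal H}^4$. The squared approximation error of $\Psi_k$ is thus at most $\lambda/\lambda_k$. By the min-max principle, (4) also forces $\lambda_{m+1}\le\lambda$.

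### B. Dictionaries produced by the coherence criterion

The coherence rule [2] admits an input $u$ if $\max_j|\kappa(u,a_j)|\le\mu_0$. We begin with a bound valid for all kernels.

*Proposition 2:* Let $\gamma$ be the probability that a new input is admitted, and $w_j$ the probability that $a_j$ is the atom most coherent with a new input, ties being broken by index. The dictionary is $(2,\,2(1-\mu_0^2)+\gamma)$-sampling.

*Proof:* If $u$ is rejected and $a$ is its most coherent atom, then $\|\kappa_u-\kappa(u,a)\kappa_a\|_{\mathcal H}^2<1-\mu_0^2$. Hence $\psi(u)^2\le2\psi(a)^2+2(1-\mu_0^2)\|\psi\|_{\mathcal H}^2$. If $u$ is admitted, we use $\psi(u)^2\le\|\psi\|_{\mathcal H}^2$. Integrating gives (4). ■

Smoothness gives much more. In our two examples, taking for $\mu_0$ the value of the kernel at distance $\eta$ makes the rule admit the inputs at distance at least $\eta$ from all atoms.

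*Proposition 3:* Apply the coherence rule to $n$ inputs, and let $w_j=1/m$. For $n$ large, the following hold with probability at least $1-1/n$.

1. For the Matérn kernel and $\eta=n^{-1/(2s+p)}$, we have $m=O(n^{p/(2s+p)})$, and (4) holds with $\theta=O(1)$ and $\lambda\asymp n^{-2s/(2s+p)}$.
2. For the Gaussian kernel and $\eta=1/(16p\lceil\log_2n\rceil^2)$, we have $m=O(\log^{2p}n)$, and (4) holds with $\theta=8m$ and $\lambda=16m/n$. Moreover, $N(\lambda)\le m+1$.

*Proof:* We use the norming-set argument, as in [13]. Separation gives $m=O(\eta^{-p})$. Except with probability $O(\eta^{-p})\exp(-cn\eta^p)$, every point of $\mathcal U$ is within $\eta$ of an input, hence within $2\eta$ of an atom.

Let $q\ge1$, and let $Q\subset\mathcal U$ be a cube of side $\ell\ge16pq^2\eta$. Every point of $Q$ is within $4\eta\sqrt p$ of an atom lying in $Q$. For a polynomial $f$ of degree $q$, Markov's inequality gives $\|\nabla f\|\le(2q^2\sqrt p/\ell)\sup_Q|f|$ on $Q$. Thus $\sup_Q|f|\le2\max_{a_j\in Q}|f(a_j)|$, and

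$$\sup_Q|\psi|\le2\max_{a_j\in Q}|\psi(a_j)|+3\inf_{\deg f\le q}\,\sup_Q|\psi-f|. \tag{5}$$

In the first case, take $q=\lceil s\rceil$ and cut $\mathcal U$ into equal cubes of this kind with $\ell\asymp\eta$. By the Bramble-Hilbert lemma [14] and the Sobolev embedding, the infimum in (5) is at most $C\ell^{s-p/2}|\psi|_{H^s(Q)}$. These squared seminorms sum to $O(\|\psi\|_{\mathcal H}^2)$. Square (5), multiply by $P(Q)=O(\ell^p)$ and sum over the cubes. Since $\ell^p=O(1/m)$, we obtain (4).

In the second case, take $Q=\mathcal U$ and $q=\lceil\log_2n\rceil$. Each $\psi\in\mathcal H$ extends to an entire function with $|\psi(z)|\le\|\psi\|_{\mathcal H}\exp(2\|\operatorname{Im}z\|^2/\beta_0)$ [15]. By Cauchy's estimates, the infimum in (5) is $O(2^{-q})\|\psi\|_{\mathcal H}$. For $n$ large, we get

$$\sup_{\mathcal U}\psi^2\le8\sum_j\psi(a_j)^2+\|\psi\|_{\mathcal H}^2/n,$$

which implies (4). It also shows that every $\kappa_u$ is within squared distance $1/n$ of the span of the dictionary. Inequality (1) then bounds $N(\lambda)$. ■

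## IV. Sparsification with linear memory for arbitrary kernels

For a general kernel, Proposition 2 may call for far more than $N(\lambda)$ atoms. We shall now reach this order, up to a logarithm, without storing a matrix. The rule adapts resparsification by leverage scores [16], [17]. It needs the scores only to a coarse additive accuracy, so the diagonal estimator of [18] provides all of them from a few linear systems.

### A. The thinning rule

Let $\tau=c/\log n$, with $c$ a small absolute constant, and let $n_0=\lceil2/(\lambda\tau)\rceil$. The atoms carry weights $v_i$. With $S=\sum_iv_i\,\kappa_{a_i}\otimes\kappa_{a_i}$, the score of an atom is

$$\tau_i=v_i\langle\kappa_{a_i},(S+\lambda)^{-1}\kappa_{a_i}\rangle_{\mathcal H}.$$

It is the $i$-th diagonal entry of $\boldsymbol M=\boldsymbol I-\lambda(\boldsymbol K_v+\lambda\boldsymbol I)^{-1}$, where $\boldsymbol K_v$ has entries $\sqrt{v_iv_j}\,\kappa(a_i,a_j)$.

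The rule reads $n_0$ inputs and inserts each with weight $1/n_0$. Whenever the dictionary holds $m$ atoms, it performs the following round.

1. Estimate each $\tau_i$ by averaging $\xi_i(\boldsymbol M\boldsymbol\xi)_i$ over $J=\lceil C\tau^{-2}\log n\rceil$ independent vectors $\boldsymbol\xi$ of random signs.
2. For each atom whose estimate is at most $3\tau/4$, toss a fair coin. Double its weight on heads, and remove it on tails.

At the end, the weights are normalized to sum one. Each product $\boldsymbol M\boldsymbol\xi$ is computed by conjugate gradients, which terminate within $m$ iterations. The entries of $\boldsymbol K_v$ are evaluated when needed. A round thus takes $O(m^3\log^3n)$ operations, and the rule stores only $m$ inputs and $O(m)$ numbers.

### B. Accuracy and cost of the rule

We use the following concentration bound. Let $Z_i$ be self-adjoint martingale differences of norm at most $b$, in dimension $D$. The probability that a partial sum has norm at least $t$, while the corresponding sum of the $E[Z_i^2\,|\,\text{past}]$ has norm at most $v$, is at most [19]

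$$2D\exp\Big(-\frac{t^2}{2v+2bt/3}\Big). \tag{6}$$

Suppose now that the $Z_i$ are independent, that $\sum_iEZ_i^2\preceq V$ with $\|V\|=v$, and that $t\ge\sqrt v+b/3$. Then (6) holds for the full sum with $8\operatorname{tr}(V)/v$ in place of $2D$ [20, Theorem 7.3.1]. This form extends to operators by finite-rank approximation.

*Proposition 4:* There is an absolute constant $C$ with the following property. Let $n\ge2$, $C\log n/n\le\lambda\le1$ and $m\ge CN(\lambda)\log n$. With probability at least $1-1/n$, the rule returns a $(3,\lambda)$-sampling dictionary of at most $m$ atoms after $O(m^2\lambda^{-1}\log^5n)$ operations.

*Proof:* Write $N=N(\lambda)$. For $C$ large, we have $n_0\le n/2$ and $m\ge20N/\tau$. To the $i$-th input read, associate $y_i=(R+\lambda)^{-1/2}\kappa_{u_i}$ and the block-diagonal operator

$$X_i=\operatorname{diag}\big(y_i\otimes y_i,\ \|y_i\|_{\mathcal H}^2/N,\ 1\big).$$

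Its mean is $\bar X=\operatorname{diag}(R(R+\lambda)^{-1},1,1)\preceq I$, and $1\le\|X_i\|\le2\|y_i\|_{\mathcal H}^2\le2/\lambda$. Put $Y_i=X_i/n_0$.

We first define three events. Each fails with probability at most $1/(3n)$ for suitable absolute constants.

The first event is $\|\sum_iY_i-\bar X\|\le1/4$. Apply the independent form of (6) with $b=2/(\lambda n_0)\le\tau$ and $V=b\bar X$. The failure probability is at most $8(N+2)e^{-c'/\tau}$, with $c'>0$ absolute. We now condition on inputs for which this event holds. The $Y_i$ then act on a space of dimension at most $n_0+2$.

A toss for input $i$ at weight $2^k/n_0$ changes $\sum_iv_iX_i$ by $\pm2^kY_i$. Call the toss *small* if $2^k\|Y_i\|\le5\tau$. Let $Z$ be the running sum of the changes due to small tosses, which is a martingale. The second event is that $\|Z\|\le1/4$ at all times.

To bound its failure probability, we follow [16] and give each input its own sequence of coins. Let $G_i$ be the number of heads before the first tail. The sum of the conditional variances of $Z$ is dominated by $\sum_iW_i$, where

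$$W_i=\sum_{0\le k\le G_i,\ 2^k\|Y_i\|\le5\tau}4^k\,Y_i^2 .$$

The $W_i$ are independent and positive, with $\|W_i\|\le34\tau^2$. Since $\Pr(G_i\ge k)=2^{-k}$, we have $EW_i\preceq10\tau Y_i$, and so $\sum_iEW_i\preceq13\tau I$. Apply (6) to the $W_i-EW_i$, with $b=34\tau^2$, $v=13\tau b$ and $t=13\tau$. This gives $\|\sum_iW_i\|\le26\tau$, except with probability $O(n)e^{-c'/\tau}$. Applying (6) to $Z$, with $b=5\tau$, $v=26\tau$ and $t=1/4$, adds a failure probability of the same form.

The third event is that the first $n^2$ score estimates have error at most $\tau/4$. The error of one sign vector is $\sum_{j\ne i}M_{ij}\xi_i\xi_j$, and $\sum_jM_{ij}^2\le1$. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-J\tau^2/32}$.

Assume that the three events hold. We show by induction that every round makes at least $m/2$ tosses, all of them small. Suppose this is true of the previous rounds. Since $\|Y_i\|\ge1/n_0$, there are at most $n_0(1+\log_2n_0)$ small tosses altogether. At most $n^2$ estimates have therefore been made by the end of the present round, and all are accurate. At its start, the dictionary satisfies

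$$\sum_iv_iX_i\preceq\sum_{i=1}^{n_0}Y_i+Z\preceq\tfrac32I, \tag{7}$$

where the first inequality only adds the unread inputs.

The first block of (7) gives $S+\lambda\preceq\frac52(R+\lambda)$, whence $\tau_i\ge v_i\|X_i\|/5$. A tossed atom has $\tau_i\le\tau$, so its toss is small. The second block gives $\operatorname{tr}S(R+\lambda)^{-1}\le3N/2$. At most $2N$ eigenvalues of $R$ reach $\lambda$, and the projector $\Pi$ onto the complement of their axes satisfies $\Pi/\lambda\preceq2(R+\lambda)^{-1}$. By (1), the scores sum to at most $5N$. At most $10N/\tau\le m/2$ of them exceed $\tau/2$, and all the other atoms are tossed. This completes the induction.

It follows that there are $O(n_0\log n/m)$ rounds, which gives the cost. At the end, all inputs have been read, so $\sum_iv_iX_i\succeq\bar X-I/2$. The first block of this inequality reads $R\preceq2S+\lambda$. The third block of (7) gives $\sum_iv_i\le3/2$. Normalizing the weights yields (4) with $\theta=3$. ■

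## V. The KLMS algorithm with error feedback

### A. The algorithm

Unsparsified KLMS adds $\rho e_t\kappa_{u_t}$ to the model. Quantized KLMS [21] moves this correction to the nearest atom and discards the difference. We instead add the correction to a *pending function* $r_t$, and transfer to the model only the projection of $r_t$ onto one random atom. This is the error-feedback principle of gradient compression [22]. The function $r_t$ involves all past inputs, but only its $m$ values at the atoms are ever needed. Such values are also accumulated in [12], where they are projected in batches.

Let $\boldsymbol z_t$ hold these values, and start from $\boldsymbol\alpha_0=\boldsymbol z_0=\boldsymbol 0$. At time $t$, compute $e_t=d_t-\boldsymbol h_t^\top\boldsymbol\alpha_{t-1}$, draw an index $j_t$ independently with probabilities $w_j$, and let $b_t$ be the $j_t$-th entry of $\boldsymbol z_{t-1}$. Then set

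$$\begin{aligned}\boldsymbol\alpha_t&=\boldsymbol\alpha_{t-1}+b_t\,\boldsymbol 1_{j_t},\\ \boldsymbol z_t&=\boldsymbol z_{t-1}+\rho\,e_t\,\boldsymbol h_t-b_t\,\boldsymbol k_{j_t}.\end{aligned} \tag{8}$$

Here $\boldsymbol 1_j$ is the $j$-th unit vector, and $\boldsymbol k_j$ is the $j$-th column of the Gram matrix, evaluated when needed. The output is the average $\bar\psi=\frac1n\sum_{t=0}^{n-1}\psi_t$. Each step takes $2m$ kernel evaluations and $O(m)$ other operations, and the state consists of $O(m)$ numbers.

### B. Convergence analysis

Throughout this subsection, the dictionary is fixed and $(\theta,\lambda)$-sampling, and

$$n\lambda\ge2\theta,\qquad\rho=\frac1{8n\lambda}\le\frac1{16\theta}. \tag{9}$$

Write $a=a_{j_t}$ and $g_t=\psi_t+r_t$. In $\mathcal H$, recursion (8) becomes

$$g_t=g_{t-1}+\rho e_t\kappa_{u_t},\qquad r_t=r_{t-1}+\rho e_t\kappa_{u_t}-r_{t-1}(a)\,\kappa_a, \tag{10}$$

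with $\psi_t=g_t-r_t$ and $e_t=d_t-\psi_{t-1}(u_t)$. This makes sense from any initial pair in $\mathcal H^2$. We first treat the noiseless case.

*Proposition 5:* Run (10) from any $(g_0,r_0)$, with $d_t=\psi^*(u_t)$. For every $\phi\in\mathcal H$,

$$\sum_{t=0}^{n-1}E\|\psi_t-\psi^*\|_P^2\le\frac4\rho\Big(\|g_0-\phi\|_{\mathcal H}^2+\|r_0\|_{\mathcal H}^2\Big)+8n\|\phi-\psi^*\|_P^2 .$$

*Proof:* Let $V_t=\|g_t-\phi\|_{\mathcal H}^2+\|r_t\|_{\mathcal H}^2$. Abbreviate $e=e_t$, $u=u_t$, $r=r_{t-1}$ and $\delta=\psi^*(u)-\phi(u)$. Since $g_{t-1}(u)-\phi(u)=\delta-e+r(u)$, expanding the two squares gives

$$V_t-V_{t-1}=-2\rho e^2+2\rho e\delta+4\rho e\,r(u)+2\rho^2e^2-r(a)^2-2\rho e\,r(a)\kappa(u,a).$$

We bound the cross terms by

$$2e\delta\le\tfrac12e^2+2\delta^2,\qquad4e\,r(u)\le\tfrac12e^2+8r(u)^2,\qquad2\rho|e\,r(a)|\le\tfrac12r(a)^2+2\rho^2e^2 .$$

As $\rho\le1/16$, we obtain

$$V_t-V_{t-1}\le-\tfrac34\rho e^2+2\rho\delta^2+8\rho\,r(u)^2-\tfrac12r(a)^2 .$$

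By (4) and (9), the last two terms together have conditional mean at most $8\rho\lambda\|r\|_{\mathcal H}^2\le V_{t-1}/n$. Therefore

$$EV_t\le(1+\tfrac1n)EV_{t-1}-\tfrac34\rho\,E\|\psi_{t-1}-\psi^*\|_P^2+2\rho\|\phi-\psi^*\|_P^2 .$$

Multiply by $(1+1/n)^{-t}$, which lies in $[1/3,1]$, and sum over $t=1,\dots,n$. ■

An energy bound alone does not give the noise term of (2), because the noise must be controlled in each direction separately. We obtain this control from a symmetry: recursion (10) is its own adjoint for an indefinite bilinear form.

*Proposition 6:* Run (10) from $(0,0)$, with $d_t=\epsilon_t$. For all $t\le n$ and $f\in\mathcal H$,

$$E\langle g_t,f\rangle_{\mathcal H}^2\le4\rho\sigma^2\|f\|_{\mathcal H}^2,\qquad E\langle\psi_t,f\rangle_{\mathcal H}^2\le8\rho\sigma^2\|f\|_{\mathcal H}^2 .$$

*Proof:* For $x=(g,r)$ and $x'=(g',r')$, write $\psi=g-r$ and $\psi'=g'-r'$, and define

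$$[x,x']=\langle g,g'\rangle_{\mathcal H}-\langle r,r'\rangle_{\mathcal H}.$$

Let $A_t$ be the linear map that performs step $t$ of (10) with $d_t=0$. Direct substitution gives

$$[A_tx,x']=[x,x']-\rho\,\psi(u_t)\psi'(u_t)+r(a_{j_t})\,r'(a_{j_t})=[x,A_tx'].$$

The state satisfies $x_t=A_tx_{t-1}+\rho\epsilon_t(\kappa_{u_t},\kappa_{u_t})$. Hence, for a fixed $x'$,

$$[x_t,x']=\rho\sum_{i=1}^t\epsilon_i\,\big[(\kappa_{u_i},\kappa_{u_i}),\,A_{i+1}\cdots A_t\,x'\big]=\rho\sum_{i=1}^t\epsilon_i\,\psi'_{t-i}(u_i).$$

Here $\psi'_l$ is the model after $l$ steps of (10), started from $x'$ with zero responses, and driven by the draws at times $t,t-1,\dots$ in this order. The reversed draws are again independent and identically distributed, and $\psi'_{t-i}$ is independent of $u_i$. Given all inputs and indices, the $\epsilon_i$ are independent and centered. Proposition 5, with $\psi^*=\phi=0$, thus yields

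$$E[x_t,x']^2\le\rho^2\sigma^2\sum_{l=0}^{t-1}E\|\psi'_l\|_P^2\le4\rho\sigma^2\big(\|g'\|_{\mathcal H}^2+\|r'\|_{\mathcal H}^2\big).$$

The two claims are the cases $x'=(f,0)$ and $x'=(f,f)$. ■

We can now prove the central result.

*Proposition 7:* For any kernel and data distribution as in Section II-A, and any $(\theta,\lambda)$-sampling dictionary, algorithm (8) under condition (9) satisfies

$$E\|\bar\psi-\psi^*\|_P^2\le37\,\mathcal E_n(\lambda).$$

*Proof:* By linearity, $\bar\psi$ is the sum of the outputs for the responses $\psi^*(u_t)$ and for the responses $\epsilon_t$. The second output is centered given the inputs and indices, so the two mean-square errors add. By convexity and Proposition 5, the first is at most $32\lambda\|\phi\|_{\mathcal H}^2+8\|\phi-\psi^*\|_P^2$ for every $\phi\in\mathcal H$.

Consider now $d_t=\epsilon_t$, and put $\nu=8\lambda=1/(\rho n)$. The variables $\Delta_t=e_t\kappa_{u_t}+R\psi_{t-1}$ are martingale differences. As in the analysis of averaging in [23], we sum the first recursion in (10), which gives

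$$(R+\nu)\bar\psi=\frac1n\sum_{t=1}^n\Delta_t-\nu g_n+\nu\bar\psi .$$

Apply $L=R^{1/2}(R+\nu)^{-1}$ to both sides. The left-hand side then has norm $\|\bar\psi\|_P$ in $\mathcal H$. Note that $\operatorname{tr}L^2R\le N(\lambda)$ and $\nu\operatorname{tr}L^2\le N(\lambda)$.

Proposition 6 with $f=\kappa_{u_t}$ gives $E[e_t^2\,|\,u_t]\le(1+8\rho)\sigma^2\le\frac32\sigma^2$. By orthogonality of martingale differences,

$$E\Big\|\frac1n\sum_tL\Delta_t\Big\|_{\mathcal H}^2\le\frac1{n^2}\sum_tE\big[e_t^2\,\|L\kappa_{u_t}\|_{\mathcal H}^2\big]\le\frac32\,\frac{\sigma^2N(\lambda)}n .$$

Proposition 6, applied to each principal axis, gives

$$E\|\nu Lg_n\|_{\mathcal H}^2\le4\rho\sigma^2\nu^2\operatorname{tr}L^2\le4\,\frac{\sigma^2N(\lambda)}n .$$

In the same way, using convexity, $E\|\nu L\bar\psi\|_{\mathcal H}^2\le8\sigma^2N(\lambda)/n$. Minkowski's inequality concludes, since $(\sqrt{3/2}+2+\sqrt8)^2<37$. ■

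### C. Complexity and optimality

We use $n$ samples to build the dictionary, and the next $n$ to run (8). The following statements hold with probability at least $1-1/n$ over the first stage, and expectations refer to the second.

*Proposition 8:*

1. Consider any kernel and data distribution as in Section II-A, with $\lambda$ and $m$ as in Proposition 4. The thinning rule followed by (8) achieves $E\|\bar\psi-\psi^*\|_P^2\le37\,\mathcal E_n(\lambda)$ in one pass. It stores $m$ inputs and $O(m)$ numbers. At each time instant, its number of operations is
$$O\Big(m+\frac{m^2\log^5n}{\lambda n}\Big). \tag{11}$$
2. In the two examples, let $\|\psi^*\|_{\mathcal H}\le1$ and let $n$ be large. The coherence rule followed by (8) takes $O(m)$ memory and operations per sample. For the Matérn kernel, it achieves the minimax error $O(n^{-2s/(2s+p)})$ with $m=O(n^{p/(2s+p)})$. For the Gaussian kernel, it achieves the error $O(n^{-1}\log^{2p}n)$ with $m=O(\log^{2p}n)$.

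*Proof:* The thinning rule reads $n_0\le n/2$ inputs. Spread the operations counted in Proposition 4 evenly over at most $n/2$ further instants, during which the incoming samples are ignored. Whether a sample is read is decided before seeing it, so the inputs read remain independent with law $P$. This gives (11). Since $n\lambda\ge6$, Proposition 7 applies with $\theta=3$. The second statement follows from Propositions 3 and 7. ■

To interpret (11), let $\|\psi^*\|_{\mathcal H}\le B$ and $\sigma>0$. Then $\mathcal E_n(\lambda)\le B^2\lambda+\sigma^2N(\lambda)/n$. This bound is minimized, within a factor two, by the $\lambda$ that makes its two terms equal. For this $\lambda$ and all larger ones, $N(\lambda)/(\lambda n)\le B^2/\sigma^2$. At any fixed signal-to-noise ratio, we therefore have

$$m=O\big(N(\lambda)\log n\big),\qquad\text{memory }O(m),\qquad\text{time per sample }O(m\log^6n).$$

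The restriction $\lambda\ge C\log n/n$ adds at most $O(B^2\log n/n)$ to the error.

The model order is essentially that of kernel-PCA. Indeed, every subspace of dimension $m$ leaves a squared error of at least $\lambda_{m+1}$ on some function of the unit ball. Under polynomial or exponential decay, the number of eigenvalues above $\lambda$ is of order $N(\lambda)$.

It remains to show that the time per sample is necessary. A lower bound of this order is known for computing the ridge regression coefficients [24]. The next proposition uses a similar block structure, and applies to every accurate sparse predictor, whether on-line or not.

*Proposition 9:* Let $p\ge4$, let $P$ be uniform on $\{\pm\boldsymbol 1_1,\dots,\pm\boldsymbol 1_p\}\subset\mathbb R^p$, and let $\kappa(u,v)=u^\top v$. Consider an algorithm that sees all the responses, accesses the inputs only through at most $T$ evaluations $\kappa(u_i,u_j)$, and returns an expansion $\hat\psi$ on at most $m$ inputs. There is a target with $\|\psi^*\|_{\mathcal H}\le1$, observed with noise variance at most one, for which

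$$E\|\hat\psi-\psi^*\|_P^2\ge\frac{p}{32T/p+4m+10p^2}.$$

*Proof:* Let $\psi^*(u)=\beta^\top u$ with $|\beta_k|\le p^{-1/2}$, and let $d_i=\pm1$ have conditional mean $\psi^*(u_i)$. Write $u_i=\zeta_i\boldsymbol 1_{k_i}$. Then $k_i$ and $d_i$ are uniform and independent, and the conditional probability of the sign $\zeta_i$ is $(1+\zeta_id_i\beta_{k_i})/2$. We bound the risk under a prior on $\beta$, so we may take the algorithm to be deterministic. We ignore evaluations with $i=j$.

Disclose $u_i$ to the algorithm as soon as it has taken part in an evaluation with a nonzero result, or in at least $p/2$ evaluations. At the end, disclose the inputs used in $\hat\psi$. Then $\hat\psi(u)=\hat\beta^\top u$, where $\hat\beta$ is a function of the transcript.

Let $u_i$ be undisclosed. Given the transcript and all the other $k_j$, the index $k_i$ is uniform on at least $p/2$ values. An evaluation involving $u_i$ is therefore nonzero with probability at most $2/p$, and it then discloses at most two inputs. Moreover, at most $4T/p$ inputs take part in $p/2$ evaluations or more. The mean number of disclosed inputs is thus at most $8T/p+m$.

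The probability of a transcript depends on $\beta$ only through the product of the factors $1+\zeta_id_i\beta_{k_i}$ over the disclosed inputs. Each factor is at least $1/2$. Differentiating the logarithm twice, the Fisher information matrix $\boldsymbol F$ satisfies $\operatorname{tr}\boldsymbol F\le4(8T/p+m)$.

Give the $\beta_k$ independent priors with density proportional to $\cos^2(\pi\sqrt p\,\beta_k/2)$, whose Fisher information is $\pi^2p$. The van Trees inequality [25] states that $E(\hat\beta_k-\beta_k)^2\ge1/(EF_{kk}+\pi^2p)$. Since $\|\hat\psi-\psi^*\|_P^2=\|\hat\beta-\beta\|^2/p$, averaging over $k$ and using Jensen's inequality gives the result. ■

In this problem, $N(\lambda)\le p$ and $\mathcal E_n(p/n)\le2p/n$. When $n/p^2\to\infty$, reaching an error $O(p/n)$ with $m=o(n)$ atoms requires $T=\Omega(np)$. The time per sample in Proposition 8 is therefore optimal in the worst case, up to logarithmic factors.

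## VI. Conclusion

The slow convergence of KNLMS comes from its update rule, and is not a consequence of linear complexity. Error feedback attains the least-squares error bound at the same order of cost, and on coherence dictionaries it is minimax optimal for Matérn kernels. Together with the thinning rule, it attains this bound for every kernel, with memory and time per sample nearly linear in the effective dimension.

The analysis assumes independent samples and builds the dictionary before filtering. The thinning rule, unlike the filter, relies on the finite termination of conjugate gradients in exact arithmetic, and its cost grows with the signal-to-noise ratio. Removing these restrictions is left open.
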